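# Large Width without Barren Plateaus via Two Uses of Each Angle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid quantum-classical neural network becomes Gaussian when its quantum layer has many weakly correlated outputs. We ask whether this large-width limit can be reached without a barren plateau, and show that the answer depends on how often each variational angle is used. For circuits that use every angle once, we prove a sharp trade-off between width and variance, and a hypercontractive inequality valid for arbitrary fixed gates and depth. Exponential width then forces a barren plateau. A second use removes the obstruction. We construct polynomial-size circuits with uniformly random angles, each used twice, that have exponential width and constant variance. Two uses are in fact universal: two layers of single-qubit rotations reproduce the outputs, tangent kernel and gradient descent steps of any Pauli-rotation ansatz, with polynomial overhead. As a consequence, such circuits can be free of barren plateaus and have no efficient classical surrogate, even on average.

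## I. Introduction

Variational quantum models face two related obstacles. Generic circuits have barren plateaus, on which outputs and gradients are exponentially concentrated [1]. Circuits that provably avoid them have repeatedly turned out to admit classical surrogates at typical parameter values [2, 3]. Most results on either point concern particular architectures, and it is unclear which feature of a circuit is responsible.

For classical networks, the large-width limit gives an analytic theory of training [4]. Liu, Tacchino, Glick, Jiang and Mezzacapo [5] introduced the quantum neural tangent kernel (QNTK) together with a large-width limit for hybrid networks. Their width is the number of observables passed to a classical layer, which can be exponential in the number of qubits. They proved approximate Gaussianity under an orthogonality condition on the quantum outputs. They noted that the random circuits expected to satisfy it have barren plateaus, suggested that structured ansätze might also satisfy it, and left the connection between width and barren plateaus open.

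Later Gaussian limits use small light cones [6] or Haar randomness [7], and running kernels have been analyzed in specific models [8]. To our knowledge, the question has not been answered for general circuits.

We answer it here by counting how many times an angle appears. If each angle enters one Pauli rotation, the orthogonality condition at exponential width implies a barren plateau, whatever the fixed gates are. If each angle may enter two rotations, the large-width limit exists with outputs of constant variance.

The second statement rests on a general construction. Two calls to $e^{i\theta\sigma_z}$ implement a weak evolution under $H_1\cos2\theta+H_2\sin2\theta$ with only a third-order error. Many such steps add up to a finite signal while their errors vanish. This makes two-use circuits universal, both for landscapes and for training.

The closest precedents for our single-use results treat one layer of random product inputs [9, 10] or locally scrambling circuits [3]. Our norm $\operatorname{tr}(\bar\rho O^2)$ and the idea of excluding "classical" distributions come from Ref. [10]. On the two-use side, re-uploading is known to enlarge the Fourier spectrum [11], and signal processing builds phase oracles with a number of queries that grows with the precision [12, 13]. Cryptographic models without barren plateaus are also known [2, 14]. What is new here is that exactly two uses of independent uniform angles suffice at any inverse-polynomial accuracy, and that one use does not.

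Sections II and III develop the two theories, and Section IV applies them to hybrid networks. Proofs are in the Supplementary Material (SM).

## II. Theory of single-use circuits

### A. General setup

**Definition 1 ($R$-use circuit).** A variational circuit applies, to an arbitrary input state, a sequence of fixed quantum channels and rotations $e^{i\theta_\ell X}$, where $X=X^\dagger$ and $X^2=1$. It is an *$R$-use circuit* if each of the angles $\theta_1,\dots,\theta_L$ appears in at most $R$ rotations. An *output* is a function
$$z(\theta)=\operatorname{tr}[O\rho(\theta)],\qquad O=O^\dagger,\quad \|O\|\le1, \tag{1}$$
where $\rho(\theta)$ is the final state on $n$ qubits.

The ansatz of Ref. [5] with Pauli generators is a single-use circuit. The fixed channels may be nonlocal, noisy or of unbounded complexity, and the input state may encode data. We call the angles *uniform* if they are independent and uniform on $[0,\pi)$. We write $\bar\rho=\mathbb E\rho(\theta)$ and $\|z\|_q=(\mathbb E|z|^q)^{1/q}$.

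### B. Width and variance

**Theorem 1 (Sharp trade-off between width and variance).** *Let $z_1,\dots,z_m$ be pairwise uncorrelated outputs of a single-use circuit with $L$ uniform angles. For every integer $p\ge1$,*
$$\sum_{j=1}^m(\operatorname{Var}z_j)^p\le(1+2^{1-p})^L-1. \tag{2}$$
*Equality holds for all $p$ for the state $\bigotimes_\ell e^{i\theta_\ell\sigma_z}|+\rangle$ and the non-identity observables in $\{1,\sigma_x,\sigma_y\}^{\otimes L}$.*

No choice of entangling gates therefore improves on the unentangled circuit. Letting $p\to\infty$ shows that every output has variance at most $1/2$.

### C. Hypercontractivity

We next remove the dependence on $L$ and allow other initializations.

**Definition 2 (Spread angle).** Let $q>2$ and $\xi=e^{2i\theta}-\mathbb Ee^{2i\theta}$. The random angle $\theta$ is *$q$-spread* if, for all real $a$ and complex $b$,
$$\|a+\operatorname{Re}(b\xi)\|_q^2\le a^2+|b|^2\,\mathbb E|\xi|^2. \tag{3}$$

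A uniform angle is $3$-spread. Any angle for which $e^{2i\theta}$ has at least three points in its support is $q$-spread for some $q>2$ (see SM). Some condition is needed, because an angle in $\{0,\pi/2\}$ can write a classical bit.

**Theorem 2 (Hypercontractivity of single-use circuits).** *For a single-use circuit with independent $q$-spread angles and any Hermitian $O$,*
$$\big\|\operatorname{tr}[O\rho(\theta)]\big\|_q^2\le\operatorname{tr}(\bar\rho O^2). \tag{4}$$
*For every $k>0$, all outputs lie within $L^2$ distance $2^{-k/2}$ of one linear space of functions, of dimension at most*
$$D_k=2^{5k}(1+n/k)^{c_qk},\qquad c_q=2/\log_2(q/2). \tag{5}$$

At fixed accuracy, the $4^n$ independent observables thus carry only $\mathrm{poly}(n)$ independent functions of the angles, at any depth.

## III. Theory of two-use circuits

### A. Weak evolution from two rotations

**Theorem 3 (Two-use evolution).** *Let $H_1,H_2$ be Hermitian operators of norm at most $\epsilon\le1/8$. Put $H(\theta)=H_1\cos2\theta+H_2\sin2\theta$ and $\Phi_\theta(\rho)=e^{iH(\theta)}\rho e^{-iH(\theta)}$. There is a channel $\tilde\Phi_\theta$, built from fixed gates, three ancilla qubits and two applications of $e^{i\theta\sigma_z}$, such that for all $\theta$*
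$$\|\tilde\Phi_\theta-\Phi_\theta\|_\diamond+\|\partial_\theta(\tilde\Phi_\theta-\Phi_\theta)\|_\diamond\le C\epsilon^3, \tag{6}$$
*where $C$ is an absolute constant.*

The third power is essential. With $N$ random angles, a signal of order one needs $\epsilon\sim N^{-1/2}$. An error $\epsilon^2$ per step would leave finite noise, whereas $N\epsilon^3\to0$.

### B. Universality

Let $E(\theta)=\bigotimes_\ell e^{i\theta_\ell\sigma_z}$ act on $L$ of the qubits. A *two-layer circuit* is a unitary
$$U(\theta)=W_2\,E(\theta)\,W_1\,E(\theta)\,W_0 \tag{7}$$
with fixed $W_0,W_1,W_2$, acting on the input and on ancillas.

We compare it with an arbitrary *target*: an $R$-use circuit with angles $\vartheta\in\mathbb R^r$. Choose a center $\vartheta^*$ and a scale $\lambda>0$. Divide $L=rN$ angles into $r$ blocks, and define the collective angles
$$\vartheta_a(\theta)=\vartheta_a^*+\frac{\lambda}{\sqrt{2N}}\sum_{i=1}^N\cos2\theta_{a,i}. \tag{8}$$

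**Theorem 4 (Universality of two uses).** *Let $0<\gamma<1$. For every $N$ exceeding a fixed polynomial in $r,R,\lambda,1/\gamma$, there is a two-layer circuit with the following property. For every input state and observable, its output $z$ and the target's output $F$ satisfy, for all $\theta$,*
$$|z(\theta)-F(\vartheta(\theta))|\le\gamma,\qquad\big|\nabla_\theta[z(\theta)-F(\vartheta(\theta))]\big|\le\gamma. \tag{9}$$
*The gradient norm is Euclidean. The size of the circuit is polynomial in $N$ and the size of the target.*

For uniform $\theta$, the collective angles are asymptotically independent Gaussians with mean $\vartheta^*_a$ and variance $\lambda^2/4$. Arbitrary parameter sharing and Gaussian warm starts are therefore both contained in Eq. (7) with uniform initialization.

### C. Representation learning with almost frozen angles

Take $M$ training inputs with labels $y_\alpha\in[-1,1]$. The target has loss $\mathcal L_F=\frac12\sum_\alpha(F_\alpha-y_\alpha)^2$ and QNTK $K^F_{\alpha\alpha'}=\nabla F_\alpha\cdot\nabla F_{\alpha'}$. Define $\mathcal L_z$ and $K^z$ in the same way for the two-layer circuit.

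**Theorem 5 (Universality of training).** *Fix a number of steps $T$, a learning rate $0<\eta\le1$ and $0<\gamma<1$. There is a two-layer circuit with $N=\mathrm{poly}(r,R,M,T,\lambda,1/\lambda,1/\gamma)$ for which the following holds. Run $\theta(t+1)=\theta(t)-\eta\lambda^{-2}\nabla\mathcal L_z(\theta(t))$ from uniform angles, and put $\vartheta(t)=\vartheta(\theta(t))$. With probability at least $1-\gamma$, for all $t\le T$ and all $\alpha,\alpha'$,*
$$\begin{aligned}
&|\vartheta(t+1)-\vartheta(t)+\eta\nabla\mathcal L_F(\vartheta(t))|\le\gamma,\\
&|\lambda^{-2}K^z_{\alpha\alpha'}(\theta(t))-K^F_{\alpha\alpha'}(\vartheta(t))|\le\gamma,\\
&\max_\ell|\theta_\ell(t)-\theta_\ell(0)|\le\gamma.
\end{aligned} \tag{10}$$

As $\gamma\to0$ at fixed $T$, the motion of each angle vanishes, while the collective angles follow gradient descent on the target. The kernel runs exactly as the target's kernel does. Small motion of the individual angles therefore places no restriction on representation learning in large circuits.

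### D. Absence of classical surrogates

By a *surrogate* we mean a function within $L^2$ distance $1/20$ of an output, under uniform angles. For one layer $E(\theta)|+\rangle^{\otimes L}$ followed by any channel, a surrogate can be learned with $\mathrm{poly}(L)$ measurements [10]. With two layers this fails.

**Theorem 6 (No surrogate on average).** *Consider two-layer circuits with $L=\mathrm{poly}(r)$ uniform angles, a $\pm1$-valued observable and $\operatorname{Var}z\ge0.9$.*

*(a) If the fixed gates are arbitrary and unknown, learning a surrogate with probability $2/3$ requires $\Omega(2^r)$ measurements of the observable, even at adaptively chosen angles.*

*(b) If all such circuits of polynomial size have polynomial-size classical surrogates, then the discrete logarithm modulo a prime has polynomial-size classical circuits.*

## IV. Hybrid networks and the large-width limit

A hybrid layer of width $m$ forms preactivations $z^C=\sum_jW_jz_j+b$, with independent centered Gaussian weights of variance $C_W/m$. By Eq. (200) of the supplement to Ref. [5], their connected four-point function is a sum of at most three terms of the form
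$$\frac{C_W^2}{m^2}\sum_{j,j'}\operatorname{Cov}\big(z_j(x_1)z_j(x_2),\,z_{j'}(x_3)z_{j'}(x_4)\big), \tag{11}$$
where the $x_i$ are data points. The orthogonality condition, Eqs. (201) and (202) there, says that these covariances vanish for $j\ne j'$. A bound on the norm of the covariance matrix is enough to make Eq. (11) of order $1/m$, so we work with norms.

**Definition 3 (Correlation norms).** For a fixed input, let $\kappa_2$ and $\kappa_4$ be the operator norms of the covariance matrices of $(z_j)_{j\le m}$ and $(z_j^2)_{j\le m}$. The *mean variance* is $v=\frac1m\sum_j\operatorname{Var}z_j$.

The orthogonality condition implies $\kappa_4\le1$.

**Theorem 7 (Barren plateau from large width).** *For a single-use circuit with independent $q$-spread angles and every $k>0$,*
$$v\le2^{-k}+D_k\kappa_2/m. \tag{12}$$
*If the angles are uniform and $\kappa_4\le1$, then for an absolute constant $c>0$,*
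$$v\le3L\,m^{-c/\log_2(2n)}. \tag{13}$$
*If moreover $m\ge2^{\alpha n}$ with $\alpha>0$, then $v\le3L\,2^{-c(\alpha)n}$ with $c(\alpha)>0$.*

**Theorem 8 (Large width without a barren plateau).** *For every $r\ge2$ there is a two-use circuit of size $\mathrm{poly}(r)$, with uniform angles and $m=2^r$ outputs, such that*
$$\kappa_2\le1,\qquad\kappa_4\le1,\qquad\operatorname{Var}z_j\ge1/7\ \text{ for all }j. \tag{14}$$
*It uses $O(r\log^2r)$ qubits if ancillas can be reset, and $\mathrm{poly}(r)$ qubits if it must be unitary.*

These two results have the following consequences.

- For uniform single-use angles, $\mathbb E(\partial_\ell z_j)^2\le4\operatorname{Var}z_j$. The angles therefore contribute at most $4C_WLv$ to the mean tangent kernel of a preactivation. At exponential width and polynomial $L$, orthogonality makes this exponentially small. No design of the fixed gates, error-correcting or otherwise, avoids this.
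- At the width and size of Theorem 8, a single-use circuit with $\kappa_4\le1$ has $v\le2^{-\Omega(r/\log r)}$. The threshold number of uses is thus exactly two.
- Data can be included in Theorem 8. Tensor the $j$-th observable with any observable of norm at most one on a feature state, with expectation $h_j(x)$. The outputs become $h_j(x)z_j$, and Eq. (11) is at most $C_W^2/m$ in absolute value for all data points.

## V. Conclusions and open problems

The connection between large width and barren plateaus proposed in Ref. [5] holds for every circuit whose independent uniform angles each enter one Pauli rotation. It fails once they enter two, and at that point the circuits are already universal. Several questions remain.

- Our two-use circuits are engineered, and their polynomial overheads are large. It is open whether standard re-uploading or echo circuits show the same behavior.
- Theorem 8 gives width $2^{L^c}$ for some $c>0$. We do not know the best exponent, or whether width $2^{\Omega(n)}$ is possible without resets.
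- Theorem 5 transfers training from a target, but does not say which targets are useful. A trainable target with a practical quantum advantage is still needed.

## References

[1] J. R. McClean et al., Nat. Commun. **9**, 4812 (2018); M. Larocca et al., arXiv:2405.00781.

[2] M. Cerezo et al., arXiv:2312.09121.

[3] A. Angrisani et al., arXiv:2409.01706.

[4] A. Jacot, F. Gabriel, and C. Hongler, arXiv:1806.07572.

[5] J. Liu, F. Tacchino, J. R. Glick, L. Jiang, and A. Mezzacapo, arXiv:2111.04225.

[6] E. Abedi, S. Beigi, and L. Taghavi, Quantum **7**, 989 (2023); F. Girardi and G. De Palma, arXiv:2402.08726; A. Melchor Hernandez, F. Girardi, D. Pastorello, and G. De Palma, arXiv:2412.03182.

[7] D. García-Martín, M. Larocca, and M. Cerezo, arXiv:2305.09957.

[8] X. You, S. Chakrabarti, B. Chen, and X. Wu, arXiv:2303.14844; J. Wang and J. Liu, arXiv:2608.28828.

[9] H.-Y. Huang, S. Chen, and J. Preskill, PRX Quantum **4**, 040337 (2023).

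[10] S. Chen, J. de Dios Pont, J.-T. Hsieh, H.-Y. Huang, J. Lange, and J. Li, arXiv:2409.03684.

[11] A. Pérez-Salinas et al., Quantum **4**, 226 (2020); M. Schuld, R. Sweke, and J. J. Meyer, Phys. Rev. A **103**, 032430 (2021).

[12] G. H. Low and I. L. Chuang, Phys. Rev. Lett. **118**, 010501 (2017); J. Haah, Quantum **3**, 190 (2019).

[13] A. Gilyén, S. Arunachalam, and N. Wiebe, arXiv:1711.00465.

[14] Y. Liu, S. Arunachalam, and K. Temme, Nat. Phys. **17**, 1013 (2021); E. Gil-Fuster, C. Gyurik, A. Pérez-Salinas, and V. Dunjko, arXiv:2406.07072.

[15] P. Hausladen and W. K. Wootters, J. Mod. Opt. **41**, 2385 (1994).

[16] F. Hu et al., Phys. Rev. X **13**, 041020 (2023).

[17] D. Petz, Linear Algebra Appl. **244**, 81 (1996).

[18] A. Bonami, Ann. Inst. Fourier **20**, 335 (1970); F. B. Weissler, J. Funct. Anal. **37**, 218 (1980).

[19] E. Rio, J. Theor. Probab. **22**, 146 (2009).

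[20] P. Diaconis and L. Saloff-Coste, Ann. Appl. Probab. **6**, 695 (1996).

[21] P. W. Shor, SIAM J. Comput. **26**, 1484 (1997).

[22] M. Blum and S. Micali, SIAM J. Comput. **13**, 850 (1984).

[23] K. Temme, S. Bravyi, and J. M. Gambetta, Phys. Rev. Lett. **119**, 180509 (2017).

---

# Supplementary Material

Throughout, $w=e^{2i\theta}$, and $\langle f,g\rangle=\mathbb E[fg]$ for real functions. Inverses of states are taken on their supports.

## I. Details on single-use circuits

### A. The readout kernel

Define
$$A(\theta,\theta')=\operatorname{tr}\big[\rho(\theta)\bar\rho^{-1/2}\rho(\theta')\bar\rho^{-1/2}\big]. \tag{S1}$$
This is the transition kernel of the pretty good measurement [15]. Its eigenfunctions play a role similar to the eigentasks of Ref. [16].

The kernel is symmetric and pointwise nonnegative, and $\mathbb E_{\theta'}A(\theta,\theta')=1$. With $Y_g=\mathbb E[g\rho]$, we have
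$$\langle g,Ag\rangle=\operatorname{tr}\big[(\bar\rho^{-1/4}Y_g\bar\rho^{-1/4})^2\big]. \tag{S2}$$
Hence $A$ is a finite-rank Markov operator with $0\le A\le1$. Since $\bar\rho^{1/4}O\bar\rho^{1/4}$ has Hilbert–Schmidt norm at most $\|O\|$, the Cauchy–Schwarz inequality gives, for every output $z$,
$$\langle g,z\rangle^2=(\operatorname{tr}OY_g)^2\le\langle g,Ag\rangle. \tag{S3}$$

We use Petz's monotonicity theorem [17]. For a state $\tau$ and a Hermitian $Y$ supported on it, $\operatorname{tr}(Y\tau^{-1/2}Y\tau^{-1/2})$ does not increase when one channel is applied to both $Y$ and $\tau$. By Eq. (S2), a fixed channel can only decrease $A$ in the operator order. It therefore cannot increase $\operatorname{tr}A^p$.

### B. Proof of Theorem 1

We show that each rotation multiplies $\operatorname{tr}A^p$ by at most $1+2^{1-p}$. Before the first rotation, $\operatorname{tr}A^p=1$.

Append $e^{i\phi X}$ to a circuit with kernel $A$. The new mean state is $\bar\rho$ dephased between the eigenspaces of $X$, so it commutes with the rotation. The new kernel therefore has the form
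$$A'=a_0(\theta,\theta')+2\operatorname{Re}\big[a_1(\theta,\theta')e^{2i(\phi-\phi')}\big].$$
Here $a_0$ is the kernel of the dephased states, so $\operatorname{tr}a_0^p\le\operatorname{tr}A^p$. Because $A'\ge0$ for all $\phi-\phi'$, we have $|a_1|\le a_0/2$ pointwise.

Write the trace as an integral around a cycle of length $p$ and integrate out the $\phi$ variables. This gives
$$\operatorname{tr}A'^p=\operatorname{tr}a_0^p+2\operatorname{Re}\operatorname{tr}a_1^p\le(1+2^{1-p})\operatorname{tr}a_0^p.$$
By induction, $\operatorname{tr}A^p\le(1+2^{1-p})^L$.

Discard constant outputs, and put $g_j=(z_j-\mathbb Ez_j)/\sqrt{\operatorname{Var}z_j}$. These functions and the constant $1$ are orthonormal. By Eq. (S3) and Jensen's inequality,
$$\sum_j(\operatorname{Var}z_j)^p\le\sum_j\langle g_j,Ag_j\rangle^p\le\sum_j\langle g_j,A^pg_j\rangle\le\operatorname{tr}A^p-1.$$

In the product example, the outputs are distinct products of sines and cosines. There are $\binom Lk2^k$ of them with variance $2^{-k}$, which gives equality. ∎

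### C. Spread angles

For a uniform angle we must show $\mathbb E|a+b\cos2\theta|^3\le(a^2+b^2)^{3/2}$ for $a,b\ge0$, a case of hypercontractivity on the circle [18]. If $b\le a$, the left side is $a^3+\frac32ab^2$, and the claim follows from Bernoulli's inequality. If $b\ge a$, Cauchy–Schwarz bounds its square by
$$(a^2+\tfrac12b^2)(a^4+3a^2b^2+\tfrac38b^4).$$
Subtracting this from $(a^2+b^2)^3$ leaves $-\frac12a^4b^2+\frac98a^2b^4+\frac{13}{16}b^6\ge0$.

For a general law, use the inequality $\|a+Y\|_q^2\le a^2+(q-1)\|Y\|_q^2$, valid for centered $Y$ and $q\ge2$ [19]. As $q\downarrow2$, the quantity $(q-1)\sup_{|b|=1}\|\operatorname{Re}(b\xi)\|_q^2$ tends to the larger eigenvalue of the covariance matrix of $\xi\in\mathbb R^2$. Three points on a circle are not collinear, so this eigenvalue is strictly below the trace $\mathbb E|\xi|^2$. Hence Eq. (3) holds for some $q>2$.

### D. Proof of Theorem 2

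**The inequality.** We prove Eq. (4) for all Hermitian $O$ by induction along the circuit, as in Bonami's lemma [18]. For the input state it is Cauchy–Schwarz. A fixed channel $\Lambda$ preserves it, since $\Lambda^\dagger(O)^2\le\Lambda^\dagger(O^2)$.

Now append $U=e^{i\theta X}$ to a circuit with state $\rho$. Let $P_\pm$ be the eigenprojections of $X$, and put $C=P_-OP_+$ and $\bar O=\mathbb E\,U^\dagger OU$. Then
$$U^\dagger OU=\bar O+\xi C+\bar\xi C^\dagger,\qquad C^2=0.$$
Let $B=(C^\dagger C+CC^\dagger)^{1/2}$. For every phase $\chi$, the operator $e^{i\chi}C+e^{-i\chi}C^\dagger$ has absolute value $B$. Therefore
$$2|\operatorname{tr}C\rho|\le\operatorname{tr}B\rho,\qquad\mathbb E\,U^\dagger O^2U=\bar O^2+\mathbb E|\xi|^2B^2. \tag{S4}$$

Apply Eq. (3) to the new angle with the earlier angles fixed. Then use Eq. (S4), the triangle inequality in $L^{q/2}$, and the induction hypothesis for $\bar O$ and $B$:
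$$\begin{aligned}
\|\operatorname{tr}OU\rho U^\dagger\|_q^2&\le\big\|(\operatorname{tr}\bar O\rho)^2+\mathbb E|\xi|^2(\operatorname{tr}B\rho)^2\big\|_{q/2}\\
&\le\operatorname{tr}\big[\bar\rho\,(\bar O^2+\mathbb E|\xi|^2B^2)\big]=\operatorname{tr}\big[(\mathbb E\,U\bar\rho U^\dagger)\,O^2\big].
\end{aligned}$$
This proves Eq. (4).

**The dimension bound.** We adapt the standard use of hypercontractivity for Markov chains [20]. For real $g$, put $O_g=\bar\rho^{-1/2}Y_g\bar\rho^{-1/2}$, so that $Ag=\operatorname{tr}[O_g\rho(\theta)]$. Expanding
$$\mathbb E\big[(g-O_g)\,\bar\rho^{-1/2}\rho\,\bar\rho^{-1/2}\,(g-O_g)\big]\ge0$$
gives $O_g^2\le O_{g^2}$. Equation (4) then yields $\|Ag\|_q\le\|g\|_2$.

Since $|Ag|^s\le A|g|^s$ for $s\ge1$, we also have $\|Ag\|_{qs}\le\|g\|_{2s}$. Thus $A^j$ is a contraction from $L^2$ to $L^{q_j}$, where $q_j=2(q/2)^j$. By duality it is a contraction from $L^{q_j'}$ to $L^2$, where $q_j'$ is the conjugate exponent.

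The function $a_\theta=A(\theta,\cdot)$ has $\|a_\theta\|_1=1$, so interpolation gives $\|a_\theta\|_{q_j'}\le\|a_\theta\|_2^{2/q_j}$. By Jensen's inequality,
$$\operatorname{tr}A^{2j+2}=\mathbb E\|A^ja_\theta\|_2^2\le(\operatorname{tr}A^2)^{(2/q)^j}.$$
Moreover,
$$\operatorname{tr}A^2\le\operatorname{tr}A\le\mathbb E\operatorname{tr}(\rho^2\bar\rho^{-1})\le\mathbb E\operatorname{tr}(\rho\bar\rho^{-1})\le2^n.$$

Let $\Pi$ project onto the eigenvalues of $A$ that are at least $2^{-k}$. For every $j\ge0$,
$$\log_2\operatorname{rank}\Pi\le k(2j+2)+n(2/q)^j.$$
Choose the least $j\ge0$ with $n(2/q)^j\le k$. Then $j\le1+\log(1+n/k)/\log(q/2)$, so $\operatorname{rank}\Pi\le D_k$.

Finally, for an output $z$ and $e=z-\Pi z$, Eq. (S3) gives $\|e\|_2^2=\langle e,z\rangle\le2^{-k/2}\|e\|_2$. ∎

## II. Details on two-use circuits

### A. Proof of Theorem 3

**An isometry of degree one.** Let $\mathcal P$ be the space on which $H_1,H_2$ act, and put $\beta=\sqrt{1-\epsilon}$. Define two maps $\mathcal P\to\mathbb C^2\otimes\mathcal P$,
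$$h=\frac1\beta\begin{pmatrix}H_1\\H_2\end{pmatrix},\qquad e(\theta)=\begin{pmatrix}\cos2\theta\\\sin2\theta\end{pmatrix}\otimes1.$$
They satisfy $h^\dagger e=H/\beta$ and $\|hh^\dagger\|\le2\epsilon^2/\beta^2\le\epsilon/2$. Put $G=(\epsilon-hh^\dagger)^{1/2}$ and
$$Y(\theta)=\begin{pmatrix}\beta+iH(\theta)/\beta\\G\,e(\theta)\end{pmatrix}:\ \mathcal P\to\mathbb C^3\otimes\mathcal P. \tag{S5}$$
This is an isometry, since $Y^\dagger Y=\beta^2+H^2/\beta^2+\epsilon-H^2/\beta^2=1$. Define $\tilde\Phi_\theta(\rho)=\operatorname{tr}_{\mathbb C^3}Y\rho Y^\dagger$.

**Implementation.** We use the degree reduction of quantum signal processing [12]. Write $Y=\bar wa+b+wc$. The $w^2$ coefficient of $Y^\dagger Y$ gives $a^\dagger c=0$. Let $P$ project onto the range of $c$, and put $X_2=2P-1$. Then
$$e^{-i\theta X_2}Y=e^{-i\theta}a'+e^{i\theta}c',\qquad a'=a+Pb,\quad c'=c+(1-P)b.$$
This is again an isometry for all $\theta$, so $a'^\dagger c'=0$. Let $X_1$ equal $+1$ on the range of $c'$ and $-1$ on its complement. Then
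$$Y(\theta)=e^{i\theta X_2}e^{i\theta X_1}Y(0).$$

Embed $\mathbb C^3$ in two ancilla qubits. To apply $e^{i\theta X_i}$, coherently write the eigenvalue of $X_i$ into a third ancilla, apply $e^{i\theta\sigma_z}$ to it, and uncompute. The fixed gates have size polynomial in $\dim\mathcal P$.

**Error.** Expand $G=\sqrt\epsilon+G_1$ with $G_1=-hh^\dagger/(2\sqrt\epsilon)+G_2$. These operators do not depend on $\theta$, and they satisfy $\|G_1\|=O(\epsilon^{3/2})$ and $\|G_2\|=O(\epsilon^{5/2})$. Using $e^\dagger hh^\dagger e=H^2/\beta^2$, we obtain
$$\begin{aligned}
\tilde\Phi_\theta(\rho)={}&\rho+i[H,\rho]-\frac1{2\beta^2}[H,[H,\rho]]\\
&+\operatorname{tr}_{\mathbb C^2}\big(G_1e\rho e^\dagger G_1+\sqrt\epsilon\,G_2e\rho e^\dagger+\sqrt\epsilon\,e\rho e^\dagger G_2\big).
\end{aligned}$$
The second line has diamond norm $O(\epsilon^3)$. The first differs from the power series of $\Phi_\theta$ by $O(\epsilon^3)$, because $\beta^{-2}=1+O(\epsilon)$. Differentiating these remainders preserves their order, since $\|\partial_\theta e\|=2$ and $\|\partial_\theta H\|=O(\epsilon)$. ∎

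### B. Proof of Theorem 4

**Construction.** For each $a\le r$, prepare a pointer of dimension $d\ge R$ in the state $d^{-1/2}\sum_{j=0}^{d-1}e^{2ij\vartheta_a^*}|j\rangle$. For each angle $\theta_{a,i}$, apply Theorem 3 to this pointer with fresh ancillas and
$$H_1=\frac{2\lambda}{\sqrt{2N}}\operatorname{diag}(0,\dots,d-1),\qquad H_2=0,\qquad\epsilon=\frac{\sqrt2\,\lambda d}{\sqrt N}.$$
Measure each pointer with the rank-one POVM given by the vectors $(2d)^{-1/2}\sum_{j<d}e^{2ijy}|j\rangle$, where $y\in\frac\pi{2d}\{0,\dots,2d-1\}$. Then run the target with the outcomes $y_1,\dots,y_r$ as its angles.

All fixed gates from Theorem 3 can here be chosen block diagonal in the pointer basis. Gates belonging to different angles then commute, and can be reordered into the form (7). The measurements and the target are performed coherently inside $W_2$.

**The ideal circuit.** Replace each $\tilde\Phi$ by $\Phi$. The pointer state becomes $d^{-1/2}\sum_je^{2ij\vartheta_a(\theta)}|j\rangle$, and summing over outcomes gives
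$$\mathbb E\,e^{2iky_a}=(1-|k|/d)\,e^{2ik\vartheta_a(\theta)}\qquad(|k|\le d).$$
The function $F$ has degree at most $R$ in each $e^{2i\vartheta_a}$. The ideal output is therefore $F_d(\vartheta(\theta))$, where $F_d$ is the Fejér mean of $F$ in every variable.

Taking the Fejér mean in one variable is a contraction in the supremum norm. It changes a function bounded by $1$ and of degree at most $R$ by at most $\sum_{|k|\le R}|k|/d$. Since $|\partial_aF|\le2R$,
$$|F_d-F|\le\frac{rR(R+1)}d,\qquad|\partial_a(F_d-F)|\le\frac{2rR^2(R+1)}d.$$
The Jacobian $J=\partial\vartheta/\partial\theta$ has orthogonal rows of length at most $\sqrt2\lambda$. A polynomial choice of $d$ thus makes both errors in Eq. (9) at most $\gamma/2$ for the ideal circuit.

**The actual circuit.** Replace the $L=rN$ channels one at a time. By Eq. (6), the output changes by $O(L\epsilon^3)$. Since $\|\partial_\theta\Phi_\theta\|_\diamond=O(\epsilon)$, each partial derivative changes by $O(\epsilon^3+L\epsilon^4)$. Both the output and the Euclidean gradient therefore change by
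$$O\big(r^{3/2}(1+\lambda d)^4N^{-1/2}\big).$$
For polynomially large $N$ this is at most $\gamma/2$, and $\epsilon\le1/8$. ∎

### C. Proof of Theorem 5

Apply Theorem 4 with accuracy $\gamma'<1$. Let $P$ denote polynomials in $r,R,M,T,\lambda,1/\lambda$, independent of $N$ and $\gamma'$, which may change from line to line. Equation (9) gives
$$\nabla z_\alpha=J^{\mathsf T}\nabla F_\alpha+O(\gamma'),\qquad\nabla\mathcal L_z=J^{\mathsf T}\nabla\mathcal L_F+O(P\gamma'). \tag{S6}$$
In particular, the first $T+1$ steps have total Euclidean length at most $P$.

From Eq. (8),
$$\lambda^{-2}JJ^{\mathsf T}=1-\operatorname{diag}(u_a),\qquad u_a=\frac1N\sum_i\cos4\theta_{a,i}.$$
Initially $\mathbb Eu_a^2=1/(2N)$. With probability at least $1-\gamma$, all $|u_a|$ are then at most $\sqrt{r/(\gamma N)}$. Each $u_a$ is $4/\sqrt N$-Lipschitz, so along the whole trajectory
$$\|\lambda^{-2}JJ^{\mathsf T}-1\|\le P/\sqrt{\gamma N}. \tag{S7}$$

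We now bound the three quantities in Eq. (10).

- The Hessian of $\vartheta_a$ has norm at most $4\lambda/\sqrt{2N}$. Hence $\vartheta(t+1)-\vartheta(t)=-\eta\lambda^{-2}J\nabla\mathcal L_z+O(P/\sqrt N)$, into which we substitute Eqs. (S6) and (S7).
- The kernel estimate follows from the first identity in Eq. (S6) and from Eq. (S7).
- Each column of $J$ has length at most $2\lambda/\sqrt{2N}$, so $|\partial_\ell\mathcal L_z|\le P(\gamma'+N^{-1/2})$ at every step.

All three quantities are at most $P[\gamma'+(\gamma N)^{-1/2}]$. Choose first $\gamma'$ and then $N$ to make this at most $\gamma$. ∎

### D. Proof of Theorem 6

**Extracting bits.** Take $\vartheta^*=0$ and $\lambda=1$, and put $s_a(\theta)=\operatorname{sign}\sin2\vartheta_a(\theta)$. Shifting all angles of block $a$ by $\pi/2$ flips $s_a$. The string $s(\theta)$ is therefore exactly uniform on $\{\pm1\}^r$.

Given $h:\{\pm1\}^r\to\{\pm1\}$, use the following target. For each $a$, measure $\sigma_y$ on an odd number $R$ of copies of $e^{-i\vartheta_a\sigma_z}|+\rangle$, and take the majority. Then evaluate $h$ on the $r$ majorities. If $|\sin2\vartheta_a|\ge u$, Hoeffding's inequality shows that the majority differs from $s_a$ with probability at most $e^{-Ru^2/2}$.

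For $0<u<1$, Chebyshev's inequality gives $\Pr(|\vartheta_a|>u^{-1/2})\le u/4$. In the remaining range, the set $|\sin2\vartheta_a|<u$ consists of $O(u^{-1/2})$ intervals of total Gaussian measure $O(u)$. By the Berry–Esseen theorem,
$$\mathbb E\,[F(\vartheta(\theta))-h(s(\theta))]^2\le4r\,\big[e^{-Ru^2/2}+O(u+(uN)^{-1/2})\big].$$
Choose $1/u$, $R$ and $N$ polynomial in $r$, and apply Theorem 4. This gives a two-layer circuit with $\|z-h\circ s\|_2\le1/20$.

We take $h(s)=s_1h'(s_2,\dots,s_r)$. This function is balanced, so $\operatorname{Var}z\ge(19/20)^2>0.9$. Any surrogate lies within $1/10$ of $h\circ s$.

**Part (a).** By the Gilbert–Varshamov bound, there are $2^{\Omega(2^r)}$ functions $h'$ that pairwise disagree on at least a quarter of the inputs. The corresponding functions $h\circ s$ are at mutual distance at least $1$, so a surrogate identifies $h'$. For fixed internal randomness, a learner making $T$ binary measurements has at most $2^T$ possible answers. Success probability $2/3$ therefore requires $T=\Omega(2^r)$.

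**Part (b).** Fix an $(r-1)$-bit prime $p$ and a generator of $\mathbb Z_p^*$. Let $h'$ indicate whether the discrete logarithm of its argument lies in the lower half of its range, with $h'=1$ on invalid arguments. Shor's algorithm [21] computes $h'$ with polynomial size and exponentially small error, which is absorbed in the estimate above.

The sign of a surrogate differs from $h\circ s$ with probability at most $1/100$. Given a uniform string $s$, draw uniform angles and shift by $\pi/2$ every block whose sign disagrees with $s$. The resulting angles are uniform and encode $s$.

By averaging, some fixed draw works for $99\%$ of the strings. Each block then takes one of two values, which can be hard-wired. Fixing the better value of $s_1$ gives a polynomial-size classical circuit that computes $h'$ on at least $98\%$ of $\mathbb Z_p^*$. Blum and Micali [22] showed that a predictor for this bit with inverse-polynomial advantage yields discrete logarithms with polynomial overhead. ∎

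## III. Details on the large-width limit

### A. Proof of Theorem 7

We use one elementary fact. If centered functions $y_j$ have a covariance matrix of norm $\kappa$, then every orthogonal projection $\Pi'$ satisfies
$$\sum_j\|\Pi'y_j\|_2^2\le\kappa\operatorname{rank}\Pi'. \tag{S8}$$
Take the projection $\Pi$ from SM I D, whose range contains the constants, and $y_j=z_j-\mathbb Ez_j$. Together with $\|z_j-\Pi z_j\|_2^2\le2^{-k}$, this proves Eq. (12).

Now let the angles be uniform, so that $q=3$. Put $y_j=z_j^2-\mathbb Ez_j^2$ and $u_j=\Pi z_j$. Since $|y_j|\le1$ and $\|z_j^2-u_j^2\|_1\le2^{1-k/2}$,
$$\operatorname{Var}z_j^2=\langle y_j,z_j^2\rangle\le2^{1-k/2}+\langle y_j,u_j^2\rangle.$$
All the $u_j^2$ lie in one space of dimension at most $D_k^2$. Because $A^2$ is a contraction from $L^2$ to $L^{9/2}$, we have $\|u_j\|_4\le\|A^{-2}u_j\|_2\le2^{2k}$. Equation (S8) and Cauchy–Schwarz then give
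$$\frac1m\sum_j\operatorname{Var}z_j^2\le2^{1-k/2}+2^{4k}D_k\sqrt{\kappa_4/m}. \tag{S9}$$

Next we pass from $z^2$ to $z$. As a function of one angle, $z=a+\operatorname{Re}(bw_\ell)$, with conditional variance $\operatorname{Var}_\ell z=|b|^2/2$. The function $z^2$ contains the harmonic $\frac12\operatorname{Re}(b^2w_\ell^2)$, so $\operatorname{Var}_\ell z^2\ge\frac12(\operatorname{Var}_\ell z)^2$. The Efron–Stein and Jensen inequalities give
$$\operatorname{Var}z\le\sum_\ell\mathbb E\operatorname{Var}_\ell z\le L\sqrt{2\operatorname{Var}z^2}. \tag{S10}$$

Suppose that $\kappa_4\le1$ and that $k$ satisfies
$$k\,[9+4\log_2(1+n/k)]\le\tfrac14\log_2m. \tag{S11}$$
Since $c_3<4$, this implies $2^{4k}D_k\le m^{1/4}$. The right side of Eq. (S9) is then at most $3\cdot2^{-k/2}$, and Eq. (S10) gives $v\le3L\,2^{-k/4}$.

For Eq. (13), take $k=\log_2m/(52\log_2(2n))$. This satisfies Eq. (S11) if $k\ge1$, and the bound is trivial otherwise. If $m\ge2^{\alpha n}$, take $k=\alpha'n$ with $\alpha'$ small enough in terms of $\alpha$. ∎

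### B. Proof of Theorem 8

An inverse-polynomial error shared by $2^r$ outputs could make $\kappa_4$ exponentially large, so Theorem 4 is not sufficient. We instead read out a random unit vector with no bias, and then multiply such vectors as quaternions.

**Step 1: a random unit vector.** Let $d$ be a large integer, $N=d^8$ and $\tau=N^{-1/2}$. Define
$$V(\theta)=e^{-i\theta\sigma_z}e^{i\tau\sigma_x}e^{i\theta\sigma_z}=e^{i\tau(\sigma_x\cos2\theta+\sigma_y\sin2\theta)}.$$
Let $Q_k$ be the Bloch rotation of $V(\theta_k)$. Its entries have degree at most two in $w_k$. Put $\mathbf b=Q_N\cdots Q_1\mathbf e_z$, a unit vector depending on a block of $N$ angles.

Each $Q_k$ rotates by $2\tau$ about a uniformly random horizontal axis. The law of $\mathbf b$ is thus invariant under rotations about the $z$ axis. One step sends $b_z$ to $b_z\cos2\tau+\sqrt{1-b_z^2}\,\sin2\tau\cos\psi$, with $\psi$ uniform. Therefore
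$$\mathbb Eb_z=\cos^N2\tau,\qquad\mathbb Eb_z^2=\tfrac13+\tfrac23\big(1-\tfrac32\sin^22\tau\big)^N.$$
These tend to $e^{-2}$ and $\frac13+\frac23e^{-6}$. For large $d$ it follows that
$$|\mathbb E\mathbf b|\le\tfrac12,\qquad\|\mathbb E(2\mathbf b\mathbf b^{\mathsf T}-1)\|\le\tfrac12. \tag{S12}$$

**Step 2: unbiased readout.** Consider circuits that apply the rotations $e^{i\theta_k\sigma_z}$ to one designated qubit in the order $\theta_1,\theta_1,\theta_2,\theta_2,\dots$. An unneeded rotation acts on $|0\rangle$.

Say that a $2\times2$ matrix function $f(\theta)$ has *cost* at most $c$ if
$$f(\theta)=\operatorname{tr}_{\rm out}[(\rho(\theta)\otimes1)\,\Gamma],\qquad\|\Gamma\|\le c,$$
for such a circuit and some operator $\Gamma$, not necessarily Hermitian. Scalars count as multiples of the identity. Costs obey two rules.

- Costs add under sums. Choose the $i$-th circuit with probability proportional to its cost, control the fixed gates on that choice, and rescale $\Gamma$ in each branch. This is the sampling step of probabilistic error cancellation [23].
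- Costs multiply under products of functions of disjoint sets of angles. Run the circuits on separate registers.

We claim that $i\mathbf b\cdot\boldsymbol\sigma$ has cost $1+O(1/d)$.

Take as pointer the symmetric subspace of $d$ qubits, initialized in $|0\rangle^{\otimes d}$, and let $\Sigma_\mu=d^{-1}\sum_l\sigma_\mu^{(l)}$. For each angle apply Theorem 3 with $H_1=\tau d\,\Sigma_x$ and $H_2=\tau d\,\Sigma_y$, so that $\epsilon=d^{-3}$. Let $\rho_k$ be the pointer state after $k$ steps, and put $\tilde{\mathbf b}_k=\operatorname{tr}\boldsymbol\Sigma\rho_k$.

By addition of angular momenta, $\|\sum_\mu\Sigma_\mu\otimes\sigma_\mu\|=1+2/d$. This bounds the cost of $i\tilde{\mathbf b}_N\cdot\boldsymbol\sigma$.

The ideal channel satisfies $\Phi_{\theta_k}^\dagger(\boldsymbol\Sigma)=Q_k\boldsymbol\Sigma$, and $\tilde\Phi_\theta$ has degree at most two in $w$. By Eq. (6),
$$(\tilde\Phi_\theta-\Phi_\theta)^\dagger(\boldsymbol\Sigma)=\sum_{|j|\le2}w^j\boldsymbol\Delta_j,$$
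where every component of $\boldsymbol\Delta_j$ has norm $O(\epsilon^3)$. Telescoping gives the exact identity
$$\mathbf b=\tilde{\mathbf b}_N-\sum_{k=1}^N\sum_{|j|\le2}Q_N\cdots Q_{k+1}\,w_k^j\operatorname{tr}(\boldsymbol\Delta_j\rho_{k-1}). \tag{S13}$$

In components, the correction has $45N$ terms. Each is a product of three functions of disjoint sets of angles.

- An entry of $Q_N\cdots Q_{k+1}$ has cost at most $1$. Run the two-use gates $V$ on a Pauli eigenstate and measure a Pauli operator.
- The function $w_k^j$ has cost at most $2$. Rotate $|+\rangle$ a total of $|j|$ times, and take $\Gamma=2|1\rangle\langle0|$ or its adjoint.
- A component of $\operatorname{tr}(\boldsymbol\Delta_j\rho_{k-1})$ has cost $O(\epsilon^3)$.

The total cost is $1+2/d+O(N\epsilon^3)=1+O(1/d)$, as claimed. The block has size $\mathrm{poly}(d)$. With resets, its pointer, branch label and ancillas occupy $O(\log d)$ qubits.

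**Step 3: exponentially many outputs.** Put $t=\lceil\log_2(16r)\rceil$ and use $t(r+1)$ independent blocks. For $a=0,\dots,r$, let $g_a\in SU(2)$ be the product of the matrices $i\mathbf b\cdot\boldsymbol\sigma$ from $t$ blocks of its own. The Bloch rotation of $i\mathbf b\cdot\boldsymbol\sigma$ is $\operatorname{Ad}(i\mathbf b\cdot\boldsymbol\sigma)=2\mathbf b\mathbf b^{\mathsf T}-1$. Equation (S12) therefore gives
$$\|\mathbb Eg_a\|\le2^{-t},\qquad\|\mathbb E\operatorname{Ad}g_a\|\le2^{-t}.$$

For $S\subseteq\{1,\dots,r\}$, define $g_S=g_0\prod_{a\in S}g_a$, in increasing order, and $\zeta_S=\frac12\operatorname{tr}g_S$. This function is real and satisfies
$$\zeta_S^2-\tfrac14=\tfrac14\operatorname{tr}\operatorname{Ad}g_S.$$

Take $d$ to be a large constant multiple of $t(r+1)$. Every $g_S$ then has cost at most $10/9$, realized by an operator $\Gamma_S$ on one and the same circuit. The Hermitian part of $\frac9{10}\cdot\frac12\operatorname{tr}_{\mathbb C^2}\Gamma_S$ has norm at most one, and its output is exactly $z_S=\frac9{10}\zeta_S$.

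Averaging over $g_0$ gives $|\mathbb E\zeta_S|\le\frac1{16}$ and $\mathbb E\zeta_S^2\ge\frac14(1-\frac3{16})$. Hence
$$\operatorname{Var}z_S\ge0.81\cdot\tfrac{51}{256}>\tfrac17.$$

Finally, take two sets $S,S'$, and condition on $g_0$ and on the $g_a$ with $a\in S\cap S'$. Then $g_S$ and $g_{S'}$ are independent. Their conditional means, and those of their Bloch rotations, are obtained by replacing each remaining factor with its mean. Thus
$$|\mathbb E\,\zeta_S\zeta_{S'}|\le2^{-t|S\triangle S'|},\qquad\big|\mathbb E\,(\zeta_S^2-\tfrac14)(\zeta_{S'}^2-\tfrac14)\big|\le\tfrac9{16}\,2^{-t|S\triangle S'|}.$$
These second-moment matrices dominate the corresponding covariance matrices. Their absolute row sums are at most $(1+2^{-t})^r\le e^{1/16}$. After including the factor $9/10$ in $z_S$, we obtain $\kappa_2\le1$ and $\kappa_4\le1$.

The circuit has size $\mathrm{poly}(r)$. With resets it uses $t(r+1)\,O(\log d)=O(r\log^2r)$ qubits. Replacing the resets and random choices by fresh ancillas makes it unitary on $\mathrm{poly}(r)$ qubits. ∎
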